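# Spare Signals Prevent Pooling: A Theoretical Study on Lewis Signaling Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Urn reinforcement is a standard model of how two agents create a shared code. With $N\ge3$ states it can end in *pooling*, where different states share one signal forever. To our knowledge, no rigorous bound on the probability of this failure was known. We prove that with $M$ available signals it is at most $CN(\log N)^C/M$, for an absolute constant $C$. Thus $N\,\mathrm{polylog}(N)$ signals give perfect communication with high probability. This is optimal up to the polylogarithmic factor, since $N$ signals are necessary. For fixed $N$, the failure probability is $e^{-\Theta(M)}$. The proof treats the sender as a router and the signals as a surplus of randomly specialized experts.

## 1 Introduction

In a Lewis signaling game [11], a sender observes one of $N$ states and emits one of $M$ signals, from which a receiver guesses the state. The signals have no prior meaning. Skyrms asked how simple a learning mechanism can be and still produce a perfect code ([16]; [8, Question 1.3]). The basic candidate is Roth–Erev reinforcement, in which each player makes choices in proportion to their past successes.

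This rule succeeds almost surely when $N=M=2$ [2]. For $N\ge3$ it fails with positive probability, however many signals there are [8]. In simulations with $M=N$, about 10% of runs fail at $N=3$ and about 59% at $N=8$ [3]. Simulations in which signals are invented suggest that a surplus helps [1]. These results leave open whether a fixed surplus makes the original rule reliable, and how large it must be.

We answer this with an idea from the Mixture-of-Transformers study of Li, Wu, Lin, Liang and Shroff [12]. There, $\Omega(N\log N)$ randomly initialized experts give every class an expert that happens to favor it. The router amplifies these preferences until classes no longer compete within an expert. Our contributions are as follows.

- We prove that **a near-linear number of signals suffices** (Theorem 1). The learning rule is unchanged, and the guarantee covers the infinite time horizon.
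- We give a **collision bound for coupled urns** (Proposition 2). With nearly linearly many signals, many signals favor two states, so coupon collecting alone is insufficient. We show that all these contests are likely to end decisively, even though they perturb one another.
- We determine the **exponential order of the failure probability** for fixed $N$ (Theorem 2).

## 2 Related Works

**Reinforcement in signaling games.** The closest work is by Hu, Skyrms and Tarrès [8], whose model we use unchanged. They prove that the success probability converges, and that many suboptimal codes occur with positive probability. They do not estimate that probability. Kious and Tarrès [10] extend the model to networks, and [9] surveys the area.

**Remedies for pooling.** Earlier remedies alter the rule, for example by forgetting [4], invention [1], or sequential binary decisions [15]. We only enlarge the alphabet.

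**Mixture-of-experts models.** Specialization through random initialization appears in Chen et al. [6] and is the first of three stages in [12]. We borrow this mechanism and the staged analysis, but use no theorem from either paper.

**Urns with feedback.** Our exponential clocks are Rubin's construction [7], run at state-dependent speeds as in [17]. For two isolated bins with quadratic feedback, the loser receives at least $v$ balls with probability of order $1/v$ [14]. We need a comparable estimate for contests that are coupled across all states and signals.

## 3 System Model

**Notations.** We write $\ell=\log N$. The letters $c,C$ denote positive absolute constants that may change between occurrences. States and signals are the vertices of a complete bipartite graph. A vertex $u$ has degree $d_u$, which is $M$ for a state and $N$ for a signal. Distinct edges are *adjacent* if they share a vertex, and *rivals* if they share a signal.

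### 3.1 Game Model

**Definition 1 (Signaling with reinforcement).** Each edge $(i,j)$ has a weight $V_{ij}$, initially $1$. Put $S_i=\sum_jV_{ij}$ and $T_j=\sum_iV_{ij}$. In each round:

- a state $i\in[N]$ is drawn uniformly;
- the sender emits $j\in[M]$ with probability $V_{ij}/S_i$;
- the receiver guesses $i'$ with probability $V_{i'j}/T_j$;
- if $i'=i$, the round succeeds and $V_{ij}$ increases by one.

### 3.2 Structure of the Urn Model

The rows of $V$ act as a router, and each column acts as an expert that predicts a state. The next round succeeds with probability
$$P=\frac1N\sum_{i,j}\frac{V_{ij}^2}{S_iT_j}.$$
By [8, Theorem 2.1 and Corollary 4.1], $P$ converges almost surely to a limit $P_\infty\ge1/N$, and the fraction of successful rounds has the same limit. We study
$$q(N,M)=\mathbb P(P_\infty<1).$$
Each column contributes at most $1/N$ to $P$, so $q(N,M)=1$ whenever $M<N$.

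## 4 Training of the Urn Model

**Clocks.** Let each state arrive as a Poisson process of rate $MN$. Let the *load* $s_u\ge1$ be the average weight of the edges at $u$. Then the edge $e=\{u,w\}$ is reinforced at rate $V_e^2/(s_us_w)$. Define
$$A_e(t)=\int_0^t\frac{dt'}{s_us_w},\qquad a_u(t)=\int_0^t\frac{dt'}{s_u},$$
so that $dA_e\le da_u=s_w\,dA_e$.

Take independent mean-one exponential variables $E_{e,k}$, $k\ge1$. Let $Z_e$ start at $1$ and spend time $E_{e,k}/k^2$ at each value $k$. By memorylessness, we may construct the weights as
$$V_e(t)=Z_e(A_e(t)).$$
Unsuccessful rounds change nothing and are added at the complementary rates. Put
$$R_e(k)=\sum_{m\ge k}\frac{E_{e,m}}{m^2},\qquad X_e=R_e(1),\qquad r_e(t)=X_e-A_e(t).$$
The process $Z_e$ becomes infinite at time $X_e$, whose distribution function we call $F$. The weights stay finite at finite times, and
$$V_e(t)=k\iff R_e(k+1)<r_e(t)\le R_e(k).\tag{1}$$
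The variables $E_{e,k}$ play the role of a random initialization.

### 4.1 Three Stages of Learning

The main regime is
$$N\ge N_0,\qquad N\ell^{10}\le M\le N^3,\tag{2}$$
where $N_0$ is a large absolute constant. Set
$$h=\lceil\ell^3\rceil,\qquad n=\lfloor N/\ell^4\rfloor,\qquad F(x)=\ell^2/M,\qquad y=x+11x^2.$$
The following stages organize the proof only. The players always follow Definition 1.

**Stage I: Signal specialization.** The initialization selects a few promising signals for each state.

**Stage II: Routing.** By time $1$, that is, after about $MN^2$ rounds, each state dominates one of them.

**Stage III: Lock-in.** The rivals on these signals remain bounded forever.

## 5 Theoretical Results

### 5.1 Learning Dynamic Analysis

**Definition 2 (Signal specialization).** An edge is a *candidate* if $Z_e(y)\ge h$. A signal is *contested* if it has at least two candidate edges. An edge *commits* when its weight reaches $n$. A vertex is *free* until one of its edges commits.

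**Proposition 1 (Sparse specialization).** Under (2), the expected number of contested signals is at most $C\ell^4N^2/M$. With probability at least $1-CN^{-2}$, every vertex has at most $\ell^3$ candidate edges, only candidates reach weight $h$ by time $1$, and every state has a committed edge by time $1/2$.

Appendix B contains the proof. It remains to resolve the contests.

**Proposition 2 (Conflict-free routing).** Under (2), with probability at least $1-\ell^CN/M$, the following holds at time $1$. Every state $i$ has an edge $e_i$ with
$$r_{e_i}\le\frac{\ell^4}{MN},\qquad V_{e_i}\ge\frac{MN}{2\ell^4},$$
all of whose rivals have weight below $n$. Moreover, $1-P\le 8\ell^4/N$.

Appendix C contains the proof. To see the idea, ignore logarithms. An undisturbed contest stays close up to weight $v$ with probability at most about $1/v$. A nearby losing edge of weight $\omega$ distorts the clock speeds, which can raise this bound to $\omega/N$. But that edge lost an earlier close contest, an event of probability about $1/\omega$. These two bounds multiply to $1/N$.

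**Theorem 1 (Near-linearly many signals suffice).** There is an absolute constant $C$ such that, for all $M\ge N\ge3$,
$$q(N,M)\le\frac{CN(\log N)^C}{M}.$$

Appendix D contains the proof. In particular, $q(N,M)\to0$ as $N\to\infty$, uniformly over $M\ge N(\log N)^{C+1}$.

### 5.2 Benefit Characterization of Spare Signals

For fixed $N$, additional signals reduce the risk exponentially, and no faster.

**Theorem 2 (Exponential benefit).** For every $N\ge3$ there are $c_N,C_N>0$ such that, for all $M\ge N$,
$$e^{-C_NM}\le q(N,M)\le CNe^{-c_NM}.$$
One can take $c_N\ge N^{-2-o(1)}$ as $N\to\infty$.

Appendix E contains the proof, which is independent of Theorem 1 and the two propositions.

## 6 Conclusions and Limitations

For any fixed target reliability, the number of signals that urn reinforcement needs lies between $N$ and $N\,\mathrm{polylog}(N)$. Our exponent $C$ is large, and we do not determine whether any logarithmic factor is necessary. We treat equiprobable states and unit initial weights. Skewed state distributions and the asymptotics of $q(N,N)$ are not covered.

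# Appendix

## A Preliminary Lemmas

**Lemma 1 (One edge).**

(a) As $z\to0$, $F(z)\sim2\sqrt{\pi/z}\,e^{-\pi^2/(4z)}$.

(b) $\mathbb P(Z_e(z)\ge h)\le2F(z+4/h)$.

(c) For large $N$ and $z\le\ell^{-4/5}$, $\mathbb E\min(Z_e(z),h)\le1+4.5z$.

*Proof.* Part (a) follows from the classical formula [5]
$$F(z)=\sum_{k\in\mathbb Z}(-1)^ke^{-k^2z}=2\sqrt{\pi/z}\sum_{k\ge0}e^{-(2k+1)^2\pi^2/(4z)}.$$
For (b), $R_e(h)$ is independent of the event $\{Z_e(z)\ge h\}$. By Markov's inequality it is at most $4/h$ with probability at least $1/2$. For (c), use
$$\min(Z_e,h)-1\le4\cdot\mathbf 1_{Z_e\ge2}+h\mathbf 1_{Z_e\ge6},$$
together with $\mathbb P(Z_e(z)\ge2)\le z$ and $\mathbb P(Z_e(z)\ge6)\le(5!)^2z^5$. ∎

**Lemma 2 (Growth).** Let $e=\{u,w\}$. If the other edges at $w$ have total weight at most $B$ on $[t_0,t)$, then
$$d_w\big(a_u(t)-a_u(t_0)\big)\le B\,r_e(t_0)+\int_{t_0}^tV_e\,dA_e.$$
The last integral is always at most $\sum_{k=V_e(t_0)}^{V_e(t)}E_{e,k}/k$.

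*Proof.* We have $d_w\,da_u=d_ws_w\,dA_e\le(B+V_e)\,dA_e$. While $V_e=k$, the clock $A_e$ advances by at most $E_{e,k}/k^2$. ∎

**Lemma 3 (Arrivals).** With probability at least $1-CNe^{-cM}$, for all states $i$ and all $t\ge t_0\ge0$,
$$S_i(t)\le2M(1+Nt),\qquad N\big(a_i(t)-a_i(t_0)\big)\ge\log\frac{1+Nt}{1+Nt_0}-3.$$

*Proof.* Put $Y=M(1+Nt)$. The quantity $S_i-M$ is at most the number of arrivals of $i$, whose mean is $Y-M$. Consider the range $2^bM\le Y\le2^{b+1}M$. The maximal Bernstein inequality gives $S_i\le Y+M^{1/3}Y^{2/3}$ throughout it, except with probability $\exp(-cM2^{b/3})$. Sum over $b\ge0$ and $i$. On the resulting event,
$$N\,da_i=dY/S_i\ge(Y^{-1}-M^{1/3}Y^{-4/3})\,dY.$$
Integration gives the claim. ∎

**Lemma 4 (Success criterion).** On the event that every state has an edge whose rivals stay bounded, $P_\infty=1$ almost surely.

*Proof.* The series $\sum_k(E_{e,k}-1)/k$ converges almost surely, and all weights are $O(t)$. Lemma 2 therefore gives $Na_i(t)\le\log t+O(1)$ for each $i$. On the other hand, $\sum_iS_i\sim P_\infty MN^2t$. By Cauchy–Schwarz,
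$$\sum_iNa_i'=\sum_i\frac{MN}{S_i}\ge\frac{MN^3}{\sum_iS_i}\sim\frac{N}{P_\infty t}.$$
Integrating shows that $P_\infty\ge1$. ∎

## B Proof of Proposition 1

By Lemma 1, $x\asymp1/\ell$, and each edge is a candidate with probability at most
$$2F(y+4/h)\le CF(x)=C\ell^2/M.$$
These events are independent and measurable with respect to $\mathcal G=\sigma(E_{e,k}:e\text{ an edge},\,k<h)$. Hence the number $J$ of contested signals has $\mathbb EJ\le C\ell^4N^2/M$.

Let $\mathcal E$ be the event that the conclusions of Lemma 3 and the following five properties hold.

- **(E1)** $|R_e(k)-1/k|\le C\log(Nk)\,k^{-3/2}$ for all $e,k$.
- **(E2)** At every vertex, the average of $\min(Z_e(y),h)$ is at most $1+10x$.
- **(E3)** Every vertex has at most $\ell^3$ candidate edges.
- **(E4)** Every state has an edge with $X_e\le x$ and no candidate rival.
- **(E5)** At every vertex, the average of $\min(V_e,h)$ increases by at most $2h^2(t'-t+2/N)$ on each $[t,t']\subseteq[0,1]$.

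We check that $\mathbb P(\mathcal E^c)\le CN^{-2}$. For (E1), Bernstein's inequality gives $\mathbb P(|R_e(k)-\mathbb ER_e(k)|>\lambda k^{-3/2})\le2e^{-c\lambda}$ for $\lambda\ge1$. Also $|\mathbb ER_e(k)-1/k|\le k^{-2}$. Property (E2) follows from Lemma 1(c) and Hoeffding's inequality, and (E3) from Chernoff's bound.

For (E4), fix a state. Each signal qualifies independently with probability at least $\ell^2/(2M)$. For (E5), the sum of $\min(V_e,h)$ at $u$ jumps at rate at most $d_uh^2$. On each grid interval of length $1/N$, its increment is dominated by a Poisson variable of mean $d_uh^2/N\ge\ell^6$. This exceeds twice its mean with probability at most $e^{-c\ell^6}$. Union bounds finish the check.

**Consequences of $\mathcal E$.** By (E1), $0.9\le kR_e(k)\le1.1$ for $k\ge h$. With (1), this gives at all times
$$r_e\ge\frac1{2\max(h,V_e)},\qquad V_e\le\max(h,2/r_e).\tag{3}$$
Summation by parts gives $\sum_{k=a}^bE_{e,k}/k\le aR_e(a)+\sum_{k=a+1}^bR_e(k)$. Hence
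$$\sum_{k=a}^b\frac{E_{e,k}}k\le\begin{cases}\log(b/a)+2,&\text{if }a\ge h,\\ C\ell,&\text{if }b\le N^5.\end{cases}\tag{4}$$
By Lemma 3, all weights are at most $N^5$ up to time $1$.

Suppose that $\max_ia_i$ first reaches $y$ at a time $t\le1$. Until then all edge clocks are at most $y$. Apply Lemma 2 to the edge in (E4), with $B=(1+10x)N$. For every state $i$ we obtain
$$a_i(t)\le(1+10x)x+C\ell/N<y,$$
a contradiction. Thus $a_i(1)<y$ for all $i$, and only candidates reach $h$ by time $1$. Since $1+10x+\ell^3n/N\le2$, properties (E2) and (E3) give
$$\sum_{e\ni u:\ V_e(t)\le n}V_e(t)\le2d_u\qquad\text{for all }u\text{ and }t\le1.\tag{5}$$
A free state therefore has $a_i(t)\ge t/2$, so it ceases to be free by time $2y<1/2$. ∎

## C Proof of Proposition 2

In this appendix, commitments are counted only up to time $1$. A commitment is *clean* if, at that moment, all adjacent edges have weight below $n/100$.

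**Lemma 5 (Freezing).** On $\mathcal E$, suppose $e$ commits cleanly at time $\sigma$. Then every adjacent edge $f$ satisfies
$$V_f(1)\le8\max(h,V_f(\sigma))<n.$$

*Proof.* Stop at time $1$, or earlier if an adjacent edge reaches $n$. By Lemma 2 and (3)–(5), each endpoint $u$ of $e$ satisfies
$$a_u(t)-a_u(\sigma)\le2r_e(\sigma)+C\ell/N\le5/n$$
up to the stopping time. Put $K=\max(h,V_f(\sigma))\le n/100$. Then $r_f(t)\ge1/(2K)-5/n\ge1/(4K)$, so $V_f(t)\le8K<n$. Hence there is no early stop. ∎

### C.1 Anti-concentration

Let $e=\{u,w\}$ and $e'=\{u',w\}$ be adjacent. Let $\tau_k$ be the time at which $V_e$ reaches $k$, and put
$$\Pi_k=\frac{s_{u'}(\tau_k)}{s_u(\tau_k)}\,r_{e'}(\tau_k).$$
Define the *tracking event* $\mathcal T(e,e',\delta)$ as follows: for every integer $k\in[\ell^{50},\delta^{-2/3}]$, we have $\tau_k<\infty$ and
$$|R_e(k)-\Pi_k|\le k^{-15/8}+\delta.$$
This event increases with $\delta$.

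**Lemma 6 (Tracking is unlikely).** For $\delta\ge1/N$,
$$\mathbb P\big(\mathcal T(e,e',\delta)\mid\mathcal G\big)\le\ell^C\delta.$$
If $(f,g)$ is another adjacent pair, all four edges are distinct, and $\delta'\ge1/N$, then
$$\mathbb P\big(\mathcal T(e,e',\delta)\cap\mathcal T(f,g,\delta')\mid\mathcal G\big)\le\ell^{2C}\delta\delta'.$$

*Proof.* We may assume $\delta,\delta'\le\ell^{-150}$. Otherwise the corresponding factor is at least $1$ when $C\ge150$, and that event can be dropped.

**Scales.** Put $K=\delta^{-2/3}$. Let $L$ be the largest integer with $K^{(4/5)^L}\ge\ell^{51}$, and set $k_b=\lfloor K^{(4/5)^{L-b}}\rfloor$ for $0\le b\le L$. Then $L\le C\log\ell$ and $\ell^{50}\le k_0\le\ell^{64}$. For $b<L$,
$$k_{b+1}\ge2k_b,\qquad k_b^{-15/8}+\delta\le Ck_{b+1}^{-3/2}.$$
Set $k_{L+1}=\infty$. *Block $b$* consists of the variables $E_{e,k}$ with $k_b\le k<k_{b+1}$. Define
$$Y_b=k_b^{3/2}\sum_{k_b\le k<k_{b+1}}E_{e,k}/k^2.$$
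As a sum of independent exponentials, $Y_b$ has a log-concave density. Its variance is at least $1/16$. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation [13, Lemma 5.5], so this density is at most $4$. Let $\gamma_b(z)$ be its supremum on $[z,z+1]$. Unimodality gives $\sum_{z\in\mathbb Z}\gamma_b(z)\le C$.

**Tests.** Fix integers $z_0,\dots,z_L$. Suppose tracking holds and $\lfloor Y_b\rfloor=z_b$ for every $b$. Since $R_e(k_b)=\sum_{m\ge b}k_m^{-3/2}Y_m$, for $b<L$ we have
$$\Big|k_b^{-3/2}Y_b+\sum_{m>b}k_m^{-3/2}z_m-\Pi_{k_b}\Big|\le Ck_{b+1}^{-3/2}.\tag{6}$$
Say that block $b$ *passes* if $\lfloor Y_b\rfloor=z_b$ and, when $b<L$, inequality (6) holds.

Condition on all exponential variables outside the blocks. This fixes $\mathcal G$ and $X_{e'}$. Run the process, revealing block $b$ at time $\tau_{k_b}$. The trajectory until then, and hence $\Pi_{k_b}$, is determined by variables already revealed. The new block is independent of them. It therefore passes with conditional probability at most
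$$C\gamma_b(z_b)(k_b/k_{b+1})^{3/2}\quad(b<L),\qquad \gamma_L(z_L)\quad(b=L).$$
Multiplying these bounds and summing over $z_0,\dots,z_L$ gives $C^{L+1}(k_0/k_L)^{3/2}\le\ell^C\delta$.

**Two pairs.** Hide the blocks of both $e$ and $f$, and reveal them in the order in which the process reaches them. The four edges are distinct, so $X_{e'}$ and $X_g$ are fixed in advance. Each test is again determined before its block is revealed, and obeys the same deterministic bound. All the bounds multiply, and summing over both integer sequences proves the claim. ∎

### C.2 Ties

Let $\mathcal C$ consist of all candidate edges of those states that have a candidate edge to a contested signal. A candidate adjacent to an edge of $\mathcal C$ also lies in $\mathcal C$. Under (E3), $|\mathcal C|\le J\ell^6$.

For $v>h$, a *$v$-tie* is a triple $(e,e',t)$, with adjacent edges $e=\{u,w\}$ and $e'=\{u',w\}$ in $\mathcal C$ and $t\le1$, such that:

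- $V_e(t),V_{e'}(t)\ge v$;
- $u,u',w$ are free throughout $[0,t)$;
- all commitments by edges of $\mathcal C$ before $t$ are clean.

Its *disturbance* $\omega$ is the largest weight, at time $t$, of an edge joining $u$ or $u'$ to a vertex that ceased to be free before $t$. Put $\omega=0$ if there is no such edge. Necessarily $v,\omega\le n$.

**Lemma 7 (Ties force tracking).** On $\mathcal E$, a $v$-tie $(e,e',t)$ with disturbance $\omega$ implies $\mathcal T(e,e',\delta)$ for
$$\delta=\ell^5(1/v+\omega/N).$$

*Proof.* Take $k\in[\ell^{50},\delta^{-2/3}]$. Then $k\le v$, so $\tau=\tau_k\le t$. By (5), the loads of $u,u',w$ lie in $[1,2]$ up to time $t$. Hence $t-\tau\le4r_e(\tau)\le8/k$.

Both edges meet $w$, so
$$\int_\tau^ts_u\,dA_e=\int_\tau^ts_{u'}\,dA_{e'}.$$
Write $D_u=\int_\tau^t(s_u(t')-s_u(\tau))\,dt'$. Edge clocks have speed at most $1$. Also $r_e(\tau)=R_e(k)$ and $r_e(t),r_{e'}(t)\le2/v$. Replacing the two loads by their values at $\tau$ therefore gives
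$$|R_e(k)-\Pi_k|\le8/v+D_u+D_{u'}.$$

By (E5) and $k\le N$, the non-candidates contribute at most $Ch^2/k^2$ to $D_u$. Now consider a candidate $f=\{u,z\}$. Over the part of $[\tau,t]$ during which $z$ is free, Lemma 2 and (4) give
$$\int V_f\,dt'\le4\int V_f\,dA_f\le C\ell.$$
Over the remaining part, $V_f\le\omega$. There are at most $\ell^3$ candidates at $u$, and $d_u\ge N$, so
$$D_u\le\frac{Ch^2}{k^2}+\frac{\ell^3}{N}\Big(C\ell+\frac{8\omega}k\Big).$$
The same bound holds for $D_{u'}$. Since $k\ge\ell^{50}$, the two terms in $k^{-2}$ total at most $k^{-15/8}$. Since $v\le N$, the other terms total at most $\delta$. ∎

**Lemma 8 (Contests end cleanly).** The probability that $\mathcal E$ holds and some edge of $\mathcal C$ commits uncleanly is at most $\ell^CN/M$.

*Proof.* The first three steps are deterministic on $\mathcal E$.

**Step 1: Backtracking.** Suppose all commitments in $\mathcal C$ before $t$ are clean. Let $f=\{u,z\}\in\mathcal C$ have $V_f(t)>8h$. Suppose $u$ is free throughout $[0,t)$, while $z$ ceased to be free at $\sigma<t$ through an edge $g$. We claim that $(f,g,\sigma)$ is a $(V_f(t)/8)$-tie.

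Indeed, $g\ne f$ and $g\in\mathcal C$, so its commitment was clean. Both endpoints of $g$ were therefore free before $\sigma$. Lemma 5 gives $V_f(\sigma)\ge V_f(t)/8$, which proves the claim.

**Step 2: A first tie.** Let $e$ make the first unclean commitment in $\mathcal C$, at time $t$. Both its endpoints were free before $t$, since otherwise Lemma 5 would keep $V_e$ below $n$. Some adjacent $e'$ has $V_{e'}(t)\ge n/100$. If the other endpoint of $e'$ was free throughout $[0,t)$, then $(e,e',t)$ is a tie. Otherwise apply Step 1 to $e'$. Either way there is a $v_0$-tie with $v_0=n/800$.

**Step 3: A chain of ties.** Suppose we have a $v_b$-tie with disturbance $\omega_b$. Stop if $\omega_bv_b\le8hN$. Otherwise $\omega_b>8h$, so the edge attaining $\omega_b$ is a candidate and lies in $\mathcal C$. Step 1 then gives an earlier $v_{b+1}$-tie with $v_{b+1}=\omega_b/8$.

Both new edges meet a vertex that ceased to be free before the old tie. Consecutive ties therefore involve four distinct edges. The new times are strictly decreasing commitment times, so the chain stops, say at index $b$.

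Let $\delta_0,\dots,\delta_b$ be the tolerances from Lemma 7. The stopping rule gives $\delta_b\le9h\ell^5/v_b$. If $b\ge1$, we also have $\delta_{b-1}\le2\ell^5\omega_{b-1}/N=16\ell^5v_b/N$. Thus either
$$b=0\ \text{ and }\ \delta_0\le C\ell^{12}/N,\qquad\text{or}\qquad b\ge1\ \text{ and }\ \delta_{b-1}\delta_b\le C\ell^{13}/N.$$

**Step 4: Union bound.** Each tolerance lies in $[1/N,2\ell^5]$. Rounding up to powers of two leaves $O(\ell^2)$ choices for the last one or two tolerances. The last one or two ties involve a connected pair or quadruple of edges in $\mathcal C$. Under (E3), there are at most $CJ\ell^{15}$ such ordered tuples.

The set of tuples and the event (E3) are $\mathcal G$-measurable. By Lemma 6, the required tracking has conditional probability at most $\ell^C/N$ for each choice. The total probability is at most $\ell^C\,\mathbb EJ/N$, which is at most $\ell^CN/M$ after increasing $C$. ∎

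### C.3 Completion of the proof

Assume that $\mathcal E$ holds and all commitments in $\mathcal C$ are clean. Since $N^{-2}\le N/M$, this event has the required probability.

Fix a state $i$. If it has edges in $\mathcal C$, let $H_i$ consist of its first committed edge alone. Otherwise let $H_i$ be the set of all its candidates, none of which has a candidate rival. By Lemma 5 and (5), the following hold in both cases up to time $1$:

- the edges at $i$ outside $H_i$ have total weight at most $2M$;
- the rivals of each edge in $H_i$ have weights below $n$ and total weight at most $2N$.

Put $\rho=\max_{e\in H_i}1/r_e$, which is nondecreasing. By Proposition 1 and (3), $\rho(1/2)\ge n/2$. From then on, every edge of $H_i$ has weight at most $2\rho$. Hence, almost everywhere on $[1/2,1]$,
$$\rho'\ge\frac{MN\rho^2}{4(M+\ell^3\rho)(N+\rho)}.$$
The additional time needed to reach $MN/\ell^4$ is at most
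$$4\int_{n/2}^{MN/\ell^4}\frac{(M+\ell^3\rho)(N+\rho)}{MN\rho^2}\,d\rho\le C\Big(\frac1n+\frac\ell N+\frac{\ell^4}M+\frac1\ell\Big)<\frac12.$$
An edge attaining $\rho(1)$ is the required $e_i$, and its weight bound follows from (3).

Finally, the error probability in state $i$ at time $1$ is
$$\frac1{S_i}\sum_j\frac{V_{ij}(T_j-V_{ij})}{T_j}\le\frac{2M+2N\ell^3}{MN/(2\ell^4)}\le\frac{8\ell^4}N.\qquad∎$$

## D Proof of Theorem 1

First assume (2), and work on the event of Section C.3. Let $\zeta>1$ be the first time at which the clock of a rival of some $e_i$ has advanced by $1/(4n)$ since time $1$.

By (3), before $\zeta$ every such rival has remaining clock at least $1/(4n)$, and hence weight at most $8n$. Apply Lemma 2 to $e_i$ with $t_0=1$ and $B=8nN$, noting that $Br_{e_i}(1)\le8$. With (4) and Lemma 3, this gives
$$\log\frac{V_{e_i}(t)}{V_{e_i}(1)}\ge N\big(a_i(t)-a_i(1)\big)-10\ge\log t-14\qquad(1\le t<\zeta).$$
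Thus $V_{e_i}(t)\ge ctMN/\ell^4$ for every $i$.

A rival $(i',j)$ of $e_i$ has $S_{i'}\ge V_{e_{i'}}$ and $T_j\ge V_{e_i}$. On $[1,\zeta)$ its clock advances by
$$\int_1^\zeta\frac{MN}{S_{i'}T_j}\,dt\le\frac{C\ell^8}{MN}<\frac1{4n}.$$
Hence $\zeta=\infty$, and Lemma 4 gives $P_\infty=1$. This proves the bound under (2).

If $M<N\ell^{10}$, the bound is trivial. If $N\ge N_0$ and $M>N^3$, Theorem 2 with $c_N\ge N^{-5/2}$ gives $q\le CN\exp(-M^{1/6})\le CN/M$. Theorem 2 also covers the finitely many $N<N_0$, after increasing $C$. ∎

## E Proof of Theorem 2

In this appendix $x,y$ are free parameters. Put $\alpha_i=Na_i$, so that $\alpha_i'=MN/S_i$ and $dA_{ij}=d\alpha_i/T_j$.

### E.1 Upper bound

Let $W_e=\sup_{k\ge1}\big(\sum_{m\le k}E_{e,m}/m-\log k\big)$, which is almost surely finite. Fix $W_0>0$ with $\mathbb P(W_e\le W_0)\ge1/2$. Call an edge $e$ *reserved* if
$$X_e\le x,\qquad W_e\le W_0,\qquad\sum_{f\text{ rival of }e}Z_f(y)\le B.$$
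The first two events are decreasing in the same independent variables. By Harris's inequality, their intersection has probability at least $F(x)/2$. The third event is independent of them.

Suppose an edge is reserved with probability at least $2\varphi$, and
$$Ny>2Bx+\log(N/\varphi)+2W_0+4.\tag{7}$$
We claim that $q\le CNe^{-c\varphi M}$. For a fixed state, reservations are independent across signals. So, except with that probability, every state has at least $\varphi M$ reserved edges and the conclusions of Lemma 3 hold.

Put $D=Bx+W_0$, and stop when the clock of a rival of a reserved edge reaches $y$. Until then, Lemma 2 gives $V_e\ge\exp(\alpha_i-D)$ for every reserved edge $e$ at $i$. Hence $S_i\ge\varphi M\exp(\alpha_i-D)$ and $(\exp\alpha_i)'\le N\exp(D)/\varphi$. Together with Lemma 3, this yields
$$-3\le\alpha_i(t)-\log(1+Nt)\le D+\log(1/\varphi)\qquad\text{for all }i.$$
Set $H=2D+\log(1/\varphi)+3$. A rival $(i',j)$ of a reserved edge then has $T_j\ge\max\{N,\exp(\alpha_{i'}-H)\}$. By (7),
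$$A_{i'j}\le\int_0^\infty\frac{d\alpha}{\max\{N,\exp(\alpha-H)\}}=\frac{H+\log N+1}{N}<y.$$
The process never stops, and Lemma 4 proves the claim.

**Parameters for any $N$.** Take $B=N-1$, $x=1$ and $\varphi=F(1)e^{-(N-1)y}/4$. Then (7) holds for sufficiently large $y$, depending only on $N$.

**Parameters for large $N$.** Fix $\epsilon>0$ and take
$$B=(1+\epsilon)N,\qquad y=\frac{\pi^2}{4(1+\epsilon)\ell},\qquad x=\frac{y}{2(1+\epsilon)^2},\qquad\varphi=\frac{F(x)}8.$$
By Lemma 1(a,b), some rival has $Z_f(y)\ge h$ with probability at most $N^{-\epsilon+o(1)}$. Lemma 1(c) and Markov's inequality, applied to $\sum_f(\min(Z_f(y),h)-1)$, then show that the third reservation condition has probability $1-o(1)$.

Moreover, $\varphi=N^{-2(1+\epsilon)^3+o(1)}$ and $Ny-2Bx\asymp N/\ell$, so (7) holds for large $N$. Since $\epsilon$ is arbitrary, we may take $c_N\ge N^{-2-o(1)}$.

### E.2 Lower bound

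Here constants may depend on $N$. Divide signals $2,\dots,M$ among states $3,\dots,N$, giving each at least $M/(2N)$ signals. Call the resulting edges *chosen*, together with $(1,1)$ and $(2,1)$. Impose the following independent conditions.

1. Each chosen edge $e$ at a state $i\ge3$ satisfies, for all $k\ge1$,
$$\Big|\sum_{m<k}E_{e,m}\frac{m+N-1}{m^2}-\log k\Big|\le C.$$
2. The edges $e=(1,1)$ and $e=(2,1)$ satisfy $E_{e,m}\le m^2/(2M^2)$ for $m<M$ and, for all $k\ge M$,
$$\Big|\sum_{M\le m<k}E_{e,m}\frac{m+M-1}{m^2}-\log\frac kM\Big|\le C.$$
3. Each unchosen edge has $E_{e,1}>y$, for a constant $y$ fixed below.

By Kolmogorov's maximal inequality, each displayed condition has probability at least $1/2$ when $C$ is large. The bounds for $m<M$ have probability at least $\prod_{m<M}m^2/(4M^2)\ge e^{-CM}$ per edge. The whole event therefore has probability at least $e^{-C_NM}$.

Consider the process until an unchosen edge is first reinforced. For a chosen edge at $i\ge3$, we have $d\alpha_i=(V_e+N-1)\,dA_e$. Condition 1 gives $V_e\asymp\exp\alpha_i$. Hence $S_i\asymp M\exp\alpha_i$, and so $\exp\alpha_i\asymp1+t$.

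For $i\in\{1,2\}$, put
$$\beta(t)=\int_0^t\frac{MN}{T_1}\,dt'=\int_0^t(V_{i1}+M-1)\,dA_{i1}.$$
By condition 2, both edges reach weight $M$ while $\beta\le1$, and $S_i\asymp M\exp\beta$ at all times. Since $T_1\le S_1+S_2$, we get $(\exp\beta)'\ge c$.

It follows that $S_i\ge cM(1+t)$ for all states. Also $T_j\ge c(1+t)$ for all signals, where for $j=1$ we use $T_1\ge\max(1,S_1-M)$. Every edge clock is therefore at most $C\int_0^\infty(1+t)^{-2}dt$, a constant independent of $M$ and $y$. Choose $y$ larger than this constant. Then no unchosen edge is ever reinforced.

States $1$ and $2$ thus both emit signal $1$ with probability tending to one. Their success probabilities sum to at most $1+o(1)$, so $P_\infty\le1-1/N$. ∎
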